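# A Short Proof of Uniqueness for Fitness-For-Use of Differentially Private Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private data release often has to meet a separate accuracy target for each query. Xiao, Ding, Wang, Zhang and Kifer showed that exactly one Gaussian noise covariance is most private among those that meet the targets, when privacy is compared by the largest per-record cost, then the second largest, and so on. Their proof first shows that all optimal covariances have the same per-record costs, and then uses matrix derivatives to show that they coincide. We replace both stages with one observation: the average of any two distinct covariances is strictly more private than at least one of them. This follows by completing a square. Together with a short compactness argument for existence, it gives a self-contained proof of the full theorem.

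## 1 Introduction

Statistical agencies such as the U.S. Census Bureau use differential privacy [4] to publish tables computed from confidential records [2]. The tables serve many applications, and each application tolerates only so much noise. A publisher therefore wants the strongest privacy protection that leaves every answer usable.

Xiao et al. [13] formalized this goal for linear queries as the *fitness-for-use problem*. The publisher adds correlated Gaussian noise and chooses its covariance to minimize the privacy cost, subject to a variance bound on each query. Many covariances can tie, so the costs of the individual domain elements are used to choose among them. The main theorem of [13], the final theorem of its Section 5.2, says that this rule selects exactly one covariance.

In this paper, we give a simpler proof of that theorem. The contributions are:

- A uniqueness proof that consists of one algebraic identity and one comparison of maxima. It needs no derivatives and no earlier theorem on matrix convexity or lexicographic optimization.
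- An existence proof that needs no eigenvalue estimates and covers the tie-breaking rule.

Section 2 fixes notation, Section 3 states the problem, and Section 4 reviews related work. Section 5 states the results and compares the argument with earlier ones. Section 6 concludes. The complete proofs are in Appendix A.

## 2 Notation and Background

**Table 1: Table of Notation**

| Symbol | Meaning |
|---|---|
| $W$ | $m\times d$ workload matrix of rank $k\ge 1$ |
| $B$, $b_i$ | $k\times d$ basis matrix and its $i$-th column |
| $L$, $v_j$ | $m\times k$ representation matrix and its $j$-th row |
| $c_j$ | Variance target for query $j$ |
| $p_i(\Sigma)$ | $b_i^T\Sigma^{-1}b_i$ (Definition 2) |
| $\preceq_R$ | Refined privacy ordering (Definition 3) |
| $\mathcal F$ | Set of feasible covariances (Problem 1) |

A dataset is a vector $x$ of $d$ counts, one for each possible record. The queries are the rows of $W$, so the true answers are $Wx$. By a *covariance* we always mean a real symmetric positive definite $k\times k$ matrix.

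**Definition 1 (Linear Query Mechanism [5, 13]).** *Fix a factorization $W=LB$ in which $B$ has $k=\operatorname{rank}(W)$ linearly independent rows. The mechanism with covariance $\Sigma$ releases $L(Bx+N(0,\Sigma))$.*

Both factors have rank $k$. Hence $B$ has a right inverse and $L$ has a left inverse. These are the only properties of the workload that we use.

The answer to query $j$ is unbiased and has variance $v_j\Sigma v_j^T$. The differential privacy parameters are determined by the *squared privacy cost* $\max_i b_i^T\Sigma^{-1}b_i$, and they improve as it decreases [13, Corollary 1]. This fact motivates the problem but plays no part in the proofs.

## 3 The Fitness-for-use Problem

We recall how [13] compares mechanisms, and then state its optimization problem.

### 3.1 Comparing Privacy

The privacy cost describes only the most exposed domain element. A finer comparison takes all of them into account.

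**Definition 2 (Privacy Profile [13]).** *The profile of a covariance $\Sigma$ is the vector $(p_1(\Sigma),\dots,p_d(\Sigma))$, where $p_i(\Sigma)=b_i^T\Sigma^{-1}b_i$. Its sorted profile lists the same numbers from largest to smallest.*

**Definition 3 (Refined Privacy Ordering [13]).** *We write $S\preceq_R T$ if the sorted profile of $S$ is lexicographically at most that of $T$, and $S\prec_R T$ if it is strictly smaller.*

Any two covariances are comparable, but distinct covariances can tie.

### 3.2 The Formal Problem

**Problem 1 (Prioritizing Accuracy [13]).** *Given $W=LB$ as in Definition 1 and targets $c_1,\dots,c_m$, let*

$$\mathcal F=\{\text{covariances }\Sigma \;:\; v_j\Sigma v_j^T\le c_j \text{ for } j=1,\dots,m\}.$$

*Minimize $\max_i p_i(\Sigma)$ over $\mathcal F$. Among the minimizers, select one that is minimal under $\preceq_R$.*

The objective is the first entry of the sorted profile. The solutions are therefore exactly the $\preceq_R$-least elements of $\mathcal F$. If all targets are positive, then $\mathcal F$ contains a small multiple of the identity, so the problem is feasible.

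## 4 Related Work

The matrix mechanism [7] optimizes the total error of a workload. For its Gaussian version, Yuan et al. [14] proved that $X\mapsto\operatorname{tr}(W^TWX^{-1})$ is strictly convex on positive definite matrices when $W$ has full column rank, which makes the optimum unique (see also [3]). That argument does not apply directly to Problem 1, where the privacy cost can have many minimizers. Other error measures are studied in [5, 6, 9]. Our existence proof borrows the factorized description of a mechanism used in [5, 7].

The closest work is that of Xiao et al. [13], which contains the only earlier proof of the theorem that we know. It already uses convex combinations of two supposed solutions. We compare the two proofs in Section 5.3.

Lexicographic comparison of sorted vectors is classical. Schmeidler [11] used it to define the nucleolus, proving existence by successive minimization and uniqueness by averaging. Abernethy et al. [1, Theorems 1 and 2] prove the corresponding facts for general compact convex sets of vectors. Ogryczak and Śliwiński [10] handle the ordering through sums of the largest entries. The last step of our existence proof is Schmeidler's argument. We also use the familiar fact that coordinates on which two vectors agree do not affect their comparison.

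Convexity of the matrix inverse is also old (see [8] and its references). Identity (1) below is a form of that inequality with its remainder kept. It comes from the usual completion of the square in the formula $b^TS^{-1}b=\max_a(2a^Tb-a^TSa)$. Ruling out two optima by constructing a better matrix between them is likewise standard for extremal ellipsoids [12].

We claim none of these ingredients as new. Our contribution is to combine them so that the two stages of the uniqueness proof become one.

## 5 Theoretical Analysis

We begin with an example of the ties that a proof must handle, and then state the results.

### 5.1 A Small Case Study

Let $W=L=B$ be the $2\times2$ identity matrix, and let $(c_1,c_2)=(1,2)$. Every feasible covariance satisfies

$$p_1(\Sigma)=\frac{1}{\Sigma_{11}-\Sigma_{12}^2/\Sigma_{22}}\ge 1.$$

The minimizers of the privacy cost are thus the matrices $\operatorname{diag}(1,\tau)$ with $1\le\tau\le2$, whose profiles are $(1,1/\tau)$. Averaging two of them leaves the first entry fixed and puts the second strictly below the mean of its two old values.

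Distinct covariances can also share an entire profile. The feasible matrices

$$\begin{pmatrix}1&1\\1&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$$

both have profile $(2,1)$. Their average has profile $(1,1/2)$, so here both entries fall strictly.

### 5.2 Properties of the Solution

The example shows everything that can happen under averaging. Each profile entry is either the same for all three matrices or falls strictly below the mean of its two old values. Entries of the first kind do not affect the ordering, and the largest entry of the second kind decides it. This gives the following result.

**Theorem 1.** *Let $S\ne T$ be covariances and let $A=(S+T)/2$. Then $A\prec_R S$ or $A\prec_R T$.*

For existence, the obstacle is that $\mathcal F$ is not closed, since covariances can converge to a singular matrix. We write $\Sigma=XX^T$ and carry $Y=X^{-1}$ as a second variable. Invertibility becomes the closed condition $XY=I$. The accuracy targets bound $X$, and the privacy cost bounds $Y$.

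**Theorem 2.** *If $\mathcal F$ is nonempty, then it has a $\preceq_R$-least element.*

Since the average of two feasible covariances is feasible, the main theorem follows.

**Theorem 3 (Xiao et al. [13]).** *Whenever Problem 1 is feasible, and in particular whenever all $c_j>0$, it has exactly one solution.*

### 5.3 Comparison with Earlier Arguments

The uniqueness proof in [13] has three parts.

1. Convexity of each $p_i$ is quoted from [14].
2. All solutions are shown to have the same unsorted profile. The columns are ordered by two keys, and the first disagreement is located. Separate inequalities are proved before, at and after that position, and the last of them needs two subcases and a mixing weight chosen close to 1.
3. The profile is then constant on the segment between two solutions. Differentiating the matrix inverse twice along the segment shows that its endpoints coincide.

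One can shorten this on the page by citing more. Part 2 can be derived from the uniqueness theorem for lexicographic optima [1, 11], or from the reformulation by sums of largest entries [10]. Part 3 can be derived from strict convexity of $\sum_i p_i$ [14]. This is the shortest route we know through published results. Written out, it still needs a proof of matrix convexity with its strictness, and a separate argument about the ordering. In [1], for instance, that argument is again a two-key sort followed by cases.

In our proof, identity (1) does the work of parts 1 and 3. Its equality case is used one coordinate at a time, before the ordering is considered. This removes the ties that complicate part 2 and leaves only a comparison of two maxima. We never need to show that two solutions have the same profile.

For existence, [13] derives a lower bound on the smallest eigenvalue of an optimal covariance, and leaves attainment of the tie-breaking minimum implicit. Theorem 2 proves attainment without that estimate.

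## 6 Conclusions and Future Work

The fitness-for-use problem has a unique solution because averaging two distinct covariances strictly improves on the less private one. Theorem 1 does not involve the variance targets, so there is at most one solution under any convex accuracy requirement. The argument gives no quantitative control over how the solution moves when the targets change, which is a natural question for future work.

## A Proofs from Section 5

**Theorem 1.** *Let $S\ne T$ be covariances and let $A=(S+T)/2$. Then $A\prec_R S$ or $A\prec_R T$.*

*Proof.* Put $s_i=S^{-1}b_i$, $t_i=T^{-1}b_i$ and $a_i=A^{-1}b_i$. Expanding, and using $Ss_i=Tt_i=b_i$ and $(S+T)a_i=2b_i$, we get

$$(s_i-a_i)^TS(s_i-a_i)+(t_i-a_i)^TT(t_i-a_i)=p_i(S)+p_i(T)-2p_i(A).\tag{1}$$

Let $J$ be the set of indices $i$ for which $s_i,t_i,a_i$ are not all equal. It is nonempty, because $S^{-1}B=T^{-1}B$ would imply $S=T$. Outside $J$, the three profiles agree.

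Let $\mu$ be the largest of the numbers $p_i(S)$ and $p_i(T)$ with $i\in J$. By symmetry, assume that $S$ attains it. For $i\in J$, the left side of (1) is positive, so $p_i(A)<\mu$.

The sorted profiles of $A$ and $S$ therefore have the same entries above $\mu$, and that of $A$ has fewer entries equal to $\mu$. Hence $A\prec_R S$. ∎

**Theorem 2.** *If $\mathcal F$ is nonempty, then it has a $\preceq_R$-least element.*

*Proof.* Choose $\alpha$ so that $\mathcal F_\alpha=\{\Sigma\in\mathcal F:\max_i p_i(\Sigma)\le\alpha\}$ is nonempty. Its elements precede all other elements of $\mathcal F$, so it suffices to find a least element of $\mathcal F_\alpha$. Let $K$ be the set of pairs $(X,Y)$ of real $k\times k$ matrices with

$$XY=I,\qquad \|v_jX\|_2^2\le c_j\ \text{ for all } j,\qquad \|Yb_i\|_2^2\le\alpha\ \text{ for all } i.$$

This set is closed. It is also bounded, because $LX$ and $YB$ are bounded, $L$ has a left inverse, and $B$ has a right inverse.

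The covariances are exactly the matrices $\Sigma=XX^T$ with $X$ invertible. With $Y=X^{-1}$, we have $v_j\Sigma v_j^T=\|v_jX\|_2^2$ and $p_i(\Sigma)=\|Yb_i\|_2^2$. So the profiles of $\mathcal F_\alpha$ form a continuous image of $K$.

Sorting is continuous too, since the $r$-th largest entry of a vector $q$ is $\max_{|E|=r}\min_{i\in E}q_i$. The sorted profiles of $\mathcal F_\alpha$ thus form a nonempty compact subset of $\mathbb R^d$. Minimize its coordinates one after another. Each step leaves a nonempty compact set, and the last leaves the lexicographically least point. ∎

**Theorem 3.** *Whenever Problem 1 is feasible, and in particular whenever all $c_j>0$, it has exactly one solution.*

*Proof.* A solution exists by Theorem 2. Suppose $S\neq T$ are both solutions. Their average is positive definite and meets the variance constraints, which are linear in $\Sigma$. By Theorem 1, it strictly precedes $S$ or $T$, a contradiction. ∎
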